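# Unconditional and Sharp Rates of Convergence for Policy Evaluation in Matérn Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouland et al. bounded the native space error of a Galerkin approximation of a value function by the power function. They assumed a persistence of excitation (PE) condition, and they assumed that the Galerkin method converges. For a Matérn kernel with native space $H^\tau(\Omega)$ and fill distance $h$, their bound has order $h^{\tau-d/2}$. We study these kernels for smooth, exponentially stable closed loops and quasi-uniform centers in dimension $d\ge2$. We prove that the PE condition always holds and that the convergence assumption always fails. Nevertheless, apart from at most $d-1$ values of $\tau$, the same method has error $O(h^{\tau-1})$ on the same class of functions. Dividing the residual by $|x|$ gives the order $h^{\tau-1/2}$, which is sharp. For both methods the controller error is $O(h^{2\tau-2-d/2})$.

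## I. Introduction

Let a state $x(t)\in\mathbb R^d$ evolve according to $\dot x=f(x)+g(x)u$, with running cost $r(x,u)=Q(x)+u^{\mathsf T}Ru$. Fix a stabilizing feedback $\mu$ and put $\psi:=f+g\mu$. The cost $v$ of this feedback satisfies $v(0)=0$ and

$$Av:=\psi\cdot\nabla v=b\quad\text{on }\Omega,\qquad b(x):=-r(x,\mu(x)).\tag{1}$$

A step of policy iteration solves (1) and replaces $\mu$ by $\mu^+=-\frac12R^{-1}g^{\mathsf T}\nabla v$. Galerkin and least squares treatments of (1) go back to [2], [3], and they underlie actor-critic methods such as [4].

Bouland, Niu, Paruchuri, Kurdila, Burns and Schuster [1] work in the native space $H$ of a kernel $\mathfrak K$. Their approximation $v_N$ minimizes $\|Aw-b\|_{L^2(\Omega)}$ over the span $H_N$ of $N$ kernel sections. For $v=\mathcal Kq:=\int_\Omega\mathfrak K(\cdot,y)q(y)\,dy$, their main result [1, Theorem 2] is

$$\|v-v_N\|_H\le C\sup_\Omega\mathcal P_{H,N}\;\|q\|_{L^2(\Omega)},\tag{2}$$

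where $\mathcal P_{H,N}$ is the power function. They obtain the same order for the controller. Two hypotheses are left unverified. The first is a PE condition, which says that the Galerkin matrix is positive definite. The second is convergence of the Galerkin method, which is used to bound the projections $v\mapsto v_N$ on $H$ uniformly in $N$. Least squares projections for compact operators need not have this property [5].

Related work treats other schemes. Online critics are analyzed in [6]. Symmetric collocation, whose trial space depends on $\psi$, has a uniform residual of order $h^{\tau-1-d/2}$ for $v\in H^\tau$ [7]; see also [8]. Convergence of minimum norm collocation for the Hamilton–Jacobi–Bellman equation is proved in [9], and [10] bounds finite horizon errors under an imposed native norm constraint. The least squares theory of [11] rests on elliptic regularity, which $A$ lacks. To our knowledge, (2) has remained the best native norm estimate for the method of [1].

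### A. Summary of New Results

We consider Matérn kernels under the assumptions of Section II, with quasi-uniform centers. The method of [1] is labeled $\gamma=0$. The normalized method, which divides the residual by $|x|$, is labeled $\gamma=1$. Our main result, Theorem 3, uses neither hypothesis of [1] and gives

$$\|v-v_N\|_H\le Ch^{\tau-1+\gamma/2}\|q\|_{L^2(\Omega)}\le C'h^{(d-2+\gamma)/2}\sup_\Omega\mathcal P_{H,N}\;\|q\|_{L^2(\Omega)}.$$

1. For the unchanged method, this makes (2) unconditional when $d=2$ and improves its order when $d\ge3$.
2. For the normalized method, it improves the order for every $d\ge2$, and the exponent $\tau-\frac12$ is optimal (Theorem 4).
3. The PE condition holds for all distinct centers, with a quantitative lower bound (Theorem 2).
4. The Galerkin projections have norm at least $ch^{-1/2}$ (Theorem 4), so the second hypothesis of [1] is false in this setting.
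5. The order for the controller rises from $\tau-d/2$ to $2\tau-2-d/2$ (Theorem 5).

## II. Theoretical Foundations

### A. Symbols and Assumptions

Let $d\ge2$, $\Lambda:=(I-\Delta)^{1/2}$ and $\|w\|_s:=\|\Lambda^sw\|_{L^2(\mathbb R^d)}$, with inner product $(\cdot,\cdot)_s$. The $L^2$ duality is $\langle\cdot,\cdot\rangle$. Constants $c,C>0$ are independent of the centers and of the functions being estimated. We always assume the following.

**(A1)** $\Omega$ is the closure of a bounded connected open set that contains $0$ and has $C^\infty$ boundary. The field $\psi$ is $C^\infty$, vanishes at $0$, and points strictly inward on $\partial\Omega$. The matrix $M:=D\psi(0)$ is Hurwitz, all trajectories in $\Omega$ tend to $0$, and $g$ is continuous.

**(A2)** $\mathfrak K(x,y)=G(x-y)$, where $G=\Lambda^{-2\tau}\delta_0$ is the Matérn function and $\nu:=\tau-d/2>1$.

The condition $\nu>1$ is the $C^2$ smoothness required in [1]. Other length scales follow by rescaling $x$. Where stated, we also assume:

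**(A3)** $2\tau\operatorname{Re}\lambda\ne\operatorname{tr}M$ for every eigenvalue $\lambda$ of $M$.

This excludes at most $d-1$ values of $\tau$, because the eigenvalue of smallest real part has $\operatorname{tr}M/(2\operatorname{Re}\lambda)\le d/2$.

Fix an integer $m>2\tau+1$. Extend $\psi$ to a smooth compactly supported field, with flow $\varphi_t$. By local exponential stability and compactness, for $x\in\Omega$ and $t\ge0$,

$$c|x|\le|\psi(x)|\le C|x|,\qquad|\varphi_t(x)|\le Ce^{-ct}|x|,\qquad|D\varphi_t(x)|\le Ce^{-ct}.\tag{3}$$

For large $T$, the smooth function $L(x):=\int_0^T|\varphi_t(x)|^2dt$ is comparable to $|x|^2$ on $\Omega$. There it satisfies $AL=|\varphi_T(x)|^2-|x|^2\le-cL$.

### B. Matérn Kernels and Their Native Spaces

The space $H$ is $H^\tau(\Omega)$ with the norm of the minimal extension. We identify it with the orthogonal complement in $H^\tau(\mathbb R^d)$ of

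$$Z:=\{z\in H^\tau(\mathbb R^d):z=0\text{ on }\Omega\}.$$

The sections $G(\cdot-\xi)$ with $\xi\in\Omega$ lie in $Z^\perp$. So does $\mathcal Kq=\Lambda^{-2\tau}q$, where $q$ is extended by zero. Let $U\in Z^\perp$ be the minimal extension of the constant $1$.

Put $G_0=|x|^{2\nu}$ if $\nu\notin\mathbb N$, and $G_0=|x|^{2\nu}\log|x|$ otherwise. The series for the Bessel function $K_\nu$ gives $G=a_1+a_2G_0$ with $a_1,a_2$ smooth and $a_2(0)\ne0$. For $|\beta|>2\nu$, the function $D^\beta G_0$ is homogeneous of degree $2\nu-|\beta|$, and

$$D^\beta G(x)=a_2(0)D^\beta G_0(x)+o(|x|^{2\nu-|\beta|})\qquad(x\to0).\tag{4}$$

For distinct centers $\xi_1,\dots,\xi_N\in\Omega$, set

$$h:=\max_{x\in\Omega}\min_j|x-\xi_j|,\qquad\sigma:=\min\Big\{1,\min_{j\ne k}|\xi_j-\xi_k|\Big\}.$$

We call the centers *quasi-uniform* if $h\le\kappa\sigma$ for a fixed $\kappa$ and $h$ is sufficiently small. Then $\sigma\asymp h$, and constants may depend on $\kappa$.

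Let $\Pi_N$ be the orthogonal projection onto $H_N$. Write $e=v-\Pi_Nv$ and $E_N(v):=\|e\|_H$. Since $e$ vanishes at the centers, Theorem A of the Appendix gives, for small $h$,

$$\|e\|_{L^2(\Omega)}+h\|\nabla e\|_{L^2(\Omega)}+h^{1+d/2}\|\nabla e\|_{C(\Omega)}\le Ch^\tau E_N(v).\tag{5}$$

If $v=\mathcal Kq$, then $\|e\|_H^2=(e,q)_{L^2(\Omega)}$. This yields the known estimate [12]

$$E_N(\mathcal Kq)\le Ch^\tau\|q\|_{L^2(\Omega)}.\tag{6}$$

The value $\mathcal P_{H,N}(x)$ is the norm of the functional $v\mapsto e(x)$. A bump of height one and radius $h$, placed at a point farthest from the centers, vanishes at every center and has norm at most $Ch^{d/2-\tau}$. Hence

$$\sup_\Omega\mathcal P_{H,N}\ge ch^{\tau-d/2}.\tag{7}$$

## III. Offline Approximation in a Matérn Native Space

### A. An Inequality for the Operator

The compact operator $A:H\to L^2(\Omega)$ has no bounded inverse. The following inequality takes the place of one.

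**Theorem 1.** *Assume (A3). For all $q\in L^2(\Omega)$,*

$$\|\mathcal Kq\|_H^2\le C\,\|A\mathcal Kq\|_{L^2(\Omega)}\,\|q\|_{L^2(\Omega)}.$$

The proof uses a multiplier identity of Rellich type and a contradiction argument with defect measures, a technique familiar from the stabilization of waves [13]. Condition (A3) is analogous to the threshold conditions in radial point estimates [14].

Identify a vector field $X\in C_c^\infty$ with the operator $X\cdot\nabla$, so that $X^*=-X-\operatorname{div}X$. Let $B$ be a Fourier multiplier with a real, even, classical symbol of order $2\tau$ and leading part $p(\omega)$. Then $BX+X^*B=[B,X]-(\operatorname{div}X)B$ has order $2\tau$ and principal symbol

$$\Sigma_{p,X}(x,\omega):=\nabla p(\omega)\cdot DX(x)^{\mathsf T}\omega-p(\omega)\operatorname{div}X(x).\tag{8}$$

We write $P_X:=\Lambda^{2\tau}X+X^*\Lambda^{2\tau}$.

**Lemma 1.** *If $X$ points strictly inward on $\partial\Omega$, then $\langle P_XU,U\rangle>0$.*

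*Proof.* Let $y_t$ denote $y$ composed with the flow of $X$ at time $t$. For Schwartz $y$, the first two derivatives of $\|y_t\|_\tau^2$ are $\langle P_Xy_t,y_t\rangle$ and $\langle(P_XX+X^*P_X)y_t,y_t\rangle$. Both operators have order $2\tau$. Gronwall's inequality, Taylor's formula and density give

$$\|U_t\|_\tau^2=\|U\|_\tau^2+t\langle P_XU,U\rangle+O(t^2).$$

Suppose that $\langle P_XU,U\rangle\le0$. There is $c_0>0$ such that, for small $t>0$, the flow at time $t$ maps the $c_0t$-neighborhood of $\Omega$ into $\Omega$. Thus $U_t(\cdot+a)-U\in Z$ for $|a|\le c_0t$. By orthogonality and translation invariance,

$$\|U_t(\cdot+a)-U\|_\tau^2=\|U_t\|_\tau^2-\|U\|_\tau^2\le Ct^2.$$

Using this for both $a$ and $0$, with $t=|a|/c_0$, gives $\|U(\cdot+a)-U\|_\tau\le C|a|$. Hence $U\in H^{\tau+1}(\mathbb R^d)$, and $\partial_iU\in Z$.

For $\zeta\in C_c^\infty(\mathbb R^d\setminus\Omega)$ we have $(\partial_iU,\zeta)_\tau=-(U,\partial_i\zeta)_\tau=0$. Such $\zeta$ are dense in $Z$ [15, Theorem 3.29]. Therefore $\nabla U=0$, which is impossible for a nonzero function in $L^2(\mathbb R^d)$. ∎

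*Proof of Theorem 1.* If the inequality fails, there are $w_n=\mathcal Kq_n$ with

$$\|w_n\|_\tau=1,\qquad\|Aw_n\|_{L^2(\Omega)}\|q_n\|_0\to0.\tag{9}$$

Since $\|q_n\|_0=\|w_n\|_{2\tau}\ge1$, we have $Aw_n\to0$ in $L^2(\Omega)$. Pass to a weakly convergent subsequence. Its limit is $C^1$ and constant along trajectories in $\Omega$, so it equals $c_*U$ for some $c_*\in\mathbb R$.

Put $z_n=w_n-c_*U\in Z^\perp$, and let $\mathfrak m$ be its defect measure (Theorem B of the Appendix). For $\chi\in C_c^\infty$,

$$\int\chi\,d\mathfrak m=\lim_n\,(\chi z_n,z_n)_\tau.\tag{10}$$

In this inner product, $\chi z_n$ may be replaced by any $H^\tau$ function that agrees with it on $\Omega$. So $\mathfrak m$ is carried by $\{x\in\Omega\}$ and has total mass $\lim\|z_n\|_\tau^2=1-c_*^2\|U\|_\tau^2$.

*Step 1: extension across the boundary.* The map $(y,t)\mapsto\varphi_t(y)$, $y\in\partial\Omega$, gives coordinates near $\partial\Omega$ in which $A=\partial_t$ and $\Omega=\{t\ge0\}$. For small $t<0$, define

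$$\mathcal Ew(y,t)=\sum_{k=1}^{m+1}c_kw(y,-kt),\qquad\text{where }\sum_kc_k(-k)^l=1\text{ for }0\le l\le m.$$

Multiply by a cutoff equal to one on an open neighborhood $\mathcal O$ of $\Omega$. The resulting extension is bounded from $H^s(\Omega)$ to $H^s(\mathbb R^d)$ for $0\le s\le m$, and $\|A\mathcal Ew\|_{L^2(\mathcal O)}\le C\|Aw\|_{L^2(\Omega)}$.

Let $y_n=\mathcal E(w_n|_\Omega-c_*)$. Then $y_n=z_n$ on $\Omega$, $y_n\rightharpoonup0$ in $H^\tau$, and $\|y_n\|_{2\tau}\le C\|q_n\|_0$. Let $\mathfrak n$ be the defect measure of a subsequence of $y_n$.

For $X=\phi\psi$ with $\phi\in C_c^\infty(\mathcal O)$, (9) gives $\|Xy_n\|_0\|y_n\|_{2\tau}\to0$. Hence $\langle Xy_n,\Lambda^{2\tau-2}Xy_n\rangle\to0$ and $\langle Xy_n,By_n\rangle\to0$. The first limit says that $\int\phi^2(\psi\cdot\omega)^2d\mathfrak n=0$. Together they give

$$\psi\cdot\omega=0\quad\mathfrak n\text{-a.e. over }\mathcal O,\qquad\int\Sigma_{p,\phi\psi}\,d\mathfrak n=0.\tag{11}$$

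For $p=|\omega|^{2\tau}$, $|\omega|=1$ and $\psi\cdot\omega=0$, formula (8) becomes

$$\Sigma_{p,\phi\psi}=W\phi-A\phi,\qquad W:=2\tau\,\omega^{\mathsf T}D\psi\,\omega-\operatorname{div}\psi.\tag{12}$$

*Step 2: there is no mass over the boundary.* In (11) and (12), take $\phi=\eta\,\zeta(t/\eta)$ with $\zeta\in C_c^\infty(\mathbb R)$ and $\zeta'(0)=1$. As $\eta\to0$, $\phi$ tends uniformly to zero and $A\phi$ tends boundedly to the indicator of $\partial\Omega$. So $\mathfrak n$ has no mass over $\partial\Omega$.

Replacing $\chi z_n$ by $\chi y_n$ in (10) gives $\int\chi\,d\mathfrak m\le(\int\chi^2d\mathfrak n)^{1/2}$. Letting $\chi$ decrease to the indicator of $\partial\Omega$ shows that $\mathfrak m$ has no mass there either. Over the interior of $\Omega$ the two measures coincide. In particular, $\psi\cdot\omega=0$ holds $\mathfrak m$-a.e.

*Step 3: all mass lies over the origin.* Take $\phi=L^K$, with an integer $K$ so large that $W\phi-A\phi\ge\phi$ over $\Omega$, and put $X=\phi\psi$. Because $q_n$ is supported in $\Omega$, (9) gives

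$$\langle P_Xw_n,w_n\rangle=2\int_\Omega\phi\,(Aw_n)\,q_n\,dx\to0.$$

Theorem B and (12) now give

$$c_*^2\langle P_XU,U\rangle+\int(W\phi-A\phi)\,d\mathfrak m=0.$$

By Lemma 1, $c_*=0$ and $\int\phi\,d\mathfrak m=0$. Thus $\mathfrak m=\delta_0\otimes\mathfrak m_0$ for a probability measure $\mathfrak m_0$ on the sphere.

*Step 4: there is no mass over the origin.* In (11), take $\phi$ supported in the interior of $\Omega$ and equal to one near $0$. This gives

$$\int\big(\nabla p\cdot M^{\mathsf T}\omega-p\operatorname{tr}M\big)\,d\mathfrak m_0=0.\tag{13}$$

By approximation on the sphere, (13) holds for every even $C^1$ function $p$ that is homogeneous of degree $2\tau$.

Group the eigenvalues of $M^{\mathsf T}$ by their real parts $\lambda_i$, and let $\pi_i$ be the corresponding real spectral projections. For any $\eta>0$, a rescaled real Jordan basis gives an inner product on the range of $\pi_i$ with

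$$\big|(M^{\mathsf T}z,z)_i-\lambda_i|z|_i^2\big|\le\eta|z|_i^2.$$

For $p_i=|\pi_i\omega|_i^{2\tau}$, the integrand of (13) differs from $(2\tau\lambda_i-\operatorname{tr}M)p_i$ by at most $2\tau\eta p_i$. For small $\eta$, (A3) forces $\int p_i\,d\mathfrak m_0=0$ for every $i$. This contradicts $\sum_ip_i>0$ on the sphere. ∎

### B. The Approximations and Their Coordinates

For $\gamma\in\{0,1\}$ and $v\in H$ with $b=Av$, define

$$J_\gamma(w):=\big\||x|^{-\gamma}Aw\big\|_{L^2(\Omega)},\qquad v_N:=\operatorname*{argmin}_{w\in H_N}J_\gamma(v-w).$$

By (3), $J_\gamma(w)\le C\|\nabla w\|_{L^2(\Omega)}$. Also $J_0\le CJ_1$. With $\ell_\xi:=A[G(\cdot-\xi)]$, the coefficients of $v_N$ solve

$$\sum_k\Gamma_{jk}\alpha_k=\int_\Omega\frac{\ell_{\xi_j}b}{|x|^{2\gamma}}\,dx,\qquad\Gamma_{jk}:=\int_\Omega\frac{\ell_{\xi_j}\ell_{\xi_k}}{|x|^{2\gamma}}\,dx.$$

For $\gamma=0$ these are the equations of [1], and the PE condition there is $\Gamma\ge\beta(N)I$ with $\beta(N)>0$.

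**Theorem 2.** *For arbitrary distinct centers, put $\rho_j=|\xi_j|+\sigma$. Every $w=\sum_j\alpha_jG(\cdot-\xi_j)$ satisfies*

$$\sigma^{-d/2}\Big(\sum_j\rho_j^{2-2\gamma}\alpha_j^2\Big)^{1/2}\le C\sigma^{1-2\tau}J_\gamma(w).\tag{14}$$

*In particular, $\Gamma\ge c\,\sigma^{4\tau-d-2\gamma}I$, so $v_N$ exists and is unique.*

Bounding kernel coefficients by diagonal dominance is an established idea; see [16]. What is needed here is that $A$ never removes the singularity of a kernel section, even at the equilibrium.

*Proof.* For a ball $B$ of radius $\varepsilon$, let $[F]_B$ be the $L^2(B)$ distance from $F$ to the polynomials of degree less than $m$. Taylor's formula gives

$$[F]_B\le C\varepsilon^{m+d/2}\sup_B|D^mF|.\tag{15}$$

We claim that for small $\varepsilon$, all $\xi\in\Omega$ and all unit vectors $n$,

$$[\ell_\xi]_{B(\xi+2\varepsilon n,\varepsilon)}\ge c\,(|\xi|+\varepsilon)\,\varepsilon^{2\nu-1+d/2}.\tag{16}$$

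Otherwise there is a sequence with $\varepsilon\to0$ along which the functions

$$F_\varepsilon(y)=\varepsilon^{1-2\nu}(|\xi|+\varepsilon)^{-1}\ell_\xi(\xi+\varepsilon y)$$

satisfy $[F_\varepsilon]_{B(2n,1)}\to0$. We may assume that $n\to n_0$, $\psi(\xi)/(|\xi|+\varepsilon)\to a$ and $\varepsilon/(|\xi|+\varepsilon)\to s$. By (3), $(a,s)\ne(0,0)$. If $s>0$, then $\xi\to0$.

By (4) and Leibniz's rule, $D^mF_\varepsilon\to a_2(0)D^mF$ uniformly on $1\le|y|\le3$, where

$$F(y)=(a+sMy)\cdot\nabla G_0(y)=\big(a\cdot y+s\,y^{\mathsf T}My\big)\frac{G_0'(|y|)}{|y|}.$$

Here $G_0'$ is the radial derivative, and the terms with at least two derivatives on $\psi$ are $O(\varepsilon)$.

By (15), $F$ is a polynomial on $B(2n_0,\frac12)$. By analyticity it is the same polynomial on $\mathbb R^d\setminus\{0\}$. The factor $a\cdot y+s\,y^{\mathsf T}My$ is a nonzero polynomial, since $\operatorname{tr}M<0$. Restriction to a suitable line through $0$ then makes $G_0'(|t|)/|t|$ a rational function of $t\in\mathbb R\setminus\{0\}$. This is false for $|t|^{2\nu-2}$ with $\nu\notin\mathbb N$, and it is false in the logarithmic case. So (16) holds.

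Now let $\varepsilon=\theta\sigma$, with $\theta\le1/6$ small. By the interior ball property, there are unit vectors $n_j$ with $B_j:=B(\xi_j+2\varepsilon n_j,\varepsilon)\subset\Omega$. These balls are disjoint, and $|x|\le\rho_j$ on $B_j$.

For $k\ne j$, put $t_{jk}=|\xi_j-\xi_k|/\sigma\ge1$. On $B_j$ we have $|x-\xi_k|\asymp\sigma t_{jk}$ and $|\psi(x)|+|x-\xi_k|\le C\rho_kt_{jk}$. So (4) and (15) give

$$[\ell_{\xi_k}]_{B_j}\le C\varepsilon^{m+d/2}\sigma^{2\nu-1-m}\rho_k\,t_{jk}^{2\nu-m}.$$

Apply the seminorm $[\cdot]_{B_j}$ to $Aw=\sum_k\alpha_k\ell_{\xi_k}$. Use (16), $|\xi_j|+\varepsilon\ge\theta\rho_j$ and $\rho_k\le2\rho_jt_{jk}$. With $\hat\alpha_j=\rho_j^{1-\gamma}|\alpha_j|$, we obtain

$$\hat\alpha_j\le C_\theta\,\sigma^{1+d/2-2\tau}\big\||x|^{-\gamma}Aw\big\|_{L^2(B_j)}+C\theta^{m-2\nu}\sum_{k\ne j}t_{jk}^{2\nu+1-m}\hat\alpha_k,$$

where $C$ is independent of $\theta$. Since $m-2\nu-1>d$, separation of the centers bounds the row sums of the symmetric matrix $(t_{jk}^{2\nu+1-m})_{j\ne k}$, and hence its $\ell^2$ norm. Take $\ell^2$ norms and fix $\theta$ small enough to absorb the last term. This proves (14). The bound on $\Gamma$ follows from $\rho_j\ge\sigma$. ∎

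To apply Theorem 1 in $H_N$, we replace point masses by densities with the same moments. This reverses the construction of DeVore and Ron [17].

**Lemma 2.** *Assume (A3). For arbitrary distinct centers and $w\in H_N$,*

$$\|w\|_H\le C\sigma^{\gamma/2-\tau}J_\gamma(w),\tag{17}$$

$$\|\nabla w\|_{C(\Omega)}\le C\sigma^{-1-d/2}J_0(w),\tag{18}$$

$$\|Aw\|_{H^{\tau-1}(\Omega)}\le C\sigma^{1-\tau}J_0(w).\tag{19}$$

*Proof.* Keep the balls $B_j$. Let $q_j$ be the polynomial of degree less than $m$ on $B_j$, extended by zero, with $\int q_jP=P(\xi_j)$ for all polynomials $P$ of degree less than $m$. By scaling, $|q_j|\le C\sigma^{-d}$. Put

$$\tilde q=\sum_j\alpha_jq_j,\qquad\tilde w=\mathcal K\tilde q,\qquad T=\sum_j\alpha_j(\delta_{\xi_j}-q_j),\qquad z=w-\tilde w=\Lambda^{-2\tau}T.$$

From (14),

$$\|\tilde q\|_0\le C\sigma^{\gamma-2\tau}J_\gamma(w),\qquad\big\||x|\tilde q\big\|_0\le C\sigma^{1-2\tau}J_0(w).\tag{20}$$

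The balls $D_j=B(\xi_j,\sigma/2)$ are disjoint. For $s>d/2$, the Bramble–Hilbert lemma [18] and Sobolev embedding approximate any $F\in H^s(D_j)$ uniformly, by a polynomial of degree less than $s$, within $C\sigma^{s-d/2}|F|_{H^s(D_j)}$. Moreover, $\sum_j|F|_{H^s(D_j)}^2\le C\|F\|_s^2$. Hence measures $T_j$ on $D_j$ that annihilate polynomials of degree at most $m-2$ satisfy

$$\Big\|\sum_jT_j\Big\|_{-s}\le C\sigma^{s-d/2}\Big(\sum_j\|T_j\|_{\rm TV}^2\Big)^{1/2},\qquad d/2<s\le2\tau.$$

This applies to $T$ and to $x_iT$, whose pieces have total variation at most $C|\alpha_j|$ and $C\rho_j|\alpha_j|$, respectively.

Write $\psi=\sum_ix_i\psi^{(i)}$ with $\psi^{(i)}\in C_c^\infty$. The commutator $[x_i,\Lambda^{-2\tau}]$ is a Fourier multiplier of order $-2\tau-1$, so

$$\|Az\|_t\le C\sum_i\|x_iz\|_{t+1}+C\|z\|_t\le C\sum_i\|x_iT\|_{t+1-2\tau}+C\|T\|_{t-2\tau}.$$

Together with (14), these estimates give

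$$\|z\|_t\le C\sigma^{\gamma-t}J_\gamma(w)\quad(0\le t\le\tau),\qquad\|Az\|_t\le C\sigma^{-t}J_0(w)\quad(0\le t\le\tau-1).\tag{21}$$

In particular, $\|A\tilde w\|_{L^2(\Omega)}\le CJ_0(w)$. Theorem 1 and (20) now yield

$$\|\tilde w\|_\tau^2\le C\sigma^{\gamma-2\tau}J_\gamma(w)^2.$$

With (21), this proves (17).

Next take $\gamma=0$. Interpolating between the bounds for $\|\tilde w\|_\tau$ and $\|\tilde w\|_{2\tau}=\|\tilde q\|_0$ gives $\|\tilde w\|_{2\tau-1}\le C\sigma^{1-2\tau}J_0(w)$. We also have

$$A\tilde w=\sum_i\partial_i(\psi_i\tilde w)-\tilde w\operatorname{div}\psi,\qquad\Lambda^{2\tau}(\psi_i\tilde w)=\psi_i\tilde q+[\Lambda^{2\tau},\psi_i]\tilde w.$$

The last commutator has order $2\tau-1$. By the second bound in (20),

$$\|A\tilde w\|_{L^2(\Omega)}+\sigma^{2\tau-1}\|A\tilde w\|_{2\tau-1}\le CJ_0(w).\tag{22}$$

Interpolation on $\Omega$ and (21) give (19).

Finally, for $s>1+d/2$, extension and scaling give

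$$\|F\|_{C^1(\Omega)}\le C\sigma^{-1-d/2}\big(\|F\|_{L^2(\Omega)}+\sigma^s\|F\|_{H^s(\Omega)}\big).$$

By (21) and (22), both $z$ and $A\tilde w$ therefore have $C^1(\Omega)$ norm at most $C\sigma^{-1-d/2}J_0(w)$. Differentiating

$$\tilde w(x)-\tilde w(0)=-\int_0^\infty(A\tilde w)(\varphi_t(x))\,dt$$

and using (3) gives $\|\nabla\tilde w\|_{C(\Omega)}\le C\|A\tilde w\|_{C^1(\Omega)}$. This proves (18). ∎

### C. Rates of Convergence

**Theorem 3.** *Assume (A3), and let the centers be quasi-uniform. For $\gamma\in\{0,1\}$ and every $v\in H$,*

$$\|v-v_N\|_H\le Ch^{\gamma/2-1}E_N(v).\tag{23}$$

*If $v=\mathcal Kq$ with $q\in L^2(\Omega)$, then*

$$\|v-v_N\|_H\le Ch^{\tau-1+\gamma/2}\|q\|_{L^2(\Omega)}\le C'h^{(d-2+\gamma)/2}\sup_\Omega\mathcal P_{H,N}\;\|q\|_{L^2(\Omega)}.\tag{24}$$

*Proof.* The function $w=v_N-\Pi_Nv$ is the $J_\gamma$-orthogonal projection of $e=v-\Pi_Nv$ onto $H_N$. By (5),

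$$J_\gamma(w)\le J_\gamma(e)\le C\|\nabla e\|_{L^2(\Omega)}\le Ch^{\tau-1}E_N(v).\tag{25}$$

Since $v-v_N=e-w$, (17) gives (23). Then (6) and (7) give (24). ∎

The lower bound does not need (A3), and it holds even if additive constants are ignored.

**Theorem 4.** *For quasi-uniform centers and $\gamma\in\{0,1\}$, there is $v=\mathcal Kq\ne0$ with*

$$\inf_{s\in\mathbb R}\|v-v_N-s\|_H\ge ch^{\tau-1/2}\|q\|_{L^2(\Omega)}\ge c'h^{-1/2}E_N(v).\tag{26}$$

*The projection $v\mapsto v_N$ has norm at least $ch^{-1/2}$ on $H$. Along any quasi-uniform sequence with $h\to0$, the left side of (26) is unbounded for some fixed $v\in H$.*

*Proof.* Take a small ball in the interior of $\Omega$, away from $0$. Since $d\ge2$, the flow box theorem gives a smooth function $S$ on it with $AS=0$ and $\nabla S\ne0$. Fix a nonzero smooth $a$ compactly supported in this ball. For large $k$, put

$$z=a\cos(kS+\vartheta).$$

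Adding $\pi$ to $\vartheta$ reverses the sign of $z$, so we may choose $\vartheta$ with $(1,z)_H=0$. We have $|z|+|Az|\le C$, $\|z\|_{2\tau}\le Ck^{2\tau}$ and $\|z\|_1\ge ck$. Interpolation then gives $\|z\|_\tau^2\ge c_1k^{2\tau}$.

Let $q=(\Lambda^{2\tau}z)|_\Omega$ and $v=\mathcal Kq$. Then

$$\|q\|_{L^2(\Omega)}\le Ck^{2\tau},\qquad(v,z)_H=\int_\Omega qz\,dx=\|z\|_\tau^2.$$

Away from the origin, the convolution kernel of $\Lambda^{2\tau}$ is smooth and rapidly decreasing. Therefore $\|v-z\|_{2\tau}=\|\Lambda^{2\tau}z\|_{L^2(\mathbb R^d\setminus\Omega)}\le C$. It follows that $J_\gamma(v_N)\le J_\gamma(v)\le C$, and so $J_0(v_N)\le C$.

The centers in the support of $a$ have $\rho_j\ge c$, and there are at most $C\sigma^{-d}$ of them. By (14), the coefficients of $v_N$ satisfy

$$|(v_N,z)_H|=\Big|\sum_j\alpha_jz(\xi_j)\Big|\le C_1\sigma^{1-2\tau},$$

with $C_1$ independent of $k$. Choose $k$ by $c_1k^{2\tau}=2C_1\sigma^{1-2\tau}$. Then $(v-v_N-s,z)_H\ge\frac12\|z\|_\tau^2$ for every constant $s$. Since $\|z\|_H\le\|z\|_\tau$,

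$$\|v-v_N-s\|_H\ge ck^\tau\ge ck^{-\tau}\|q\|_{L^2(\Omega)}\ge c\,\sigma^{\tau-1/2}\|q\|_{L^2(\Omega)}.$$

With (6), this proves (26).

The error map $v\mapsto v-v_N$ vanishes on $H_N$. So by (26) its norm from $H$ to $H/\mathbb R$ is at least $c'h^{-1/2}$. This gives the bound on the projection. The last assertion follows from the uniform boundedness principle. ∎

**Observations.**

(1) For $\gamma=1$, Theorems 3 and 4 match. The projection norm has exact order $h^{-1/2}$, and

$$\sup_{v=\mathcal Kq,\ \|q\|_{L^2(\Omega)}\le1}\|v-v_N\|_H\asymp h^{\tau-1/2}.$$

(2) As in [1], the method does not impose $v_N(0)=0$, yet (24) controls the additive constant. This is possible because, by Theorem 1, no nonzero constant has the form $\mathcal Kq$.

(3) Comparison with (6) shows that the lost half order is due to residual minimization. The best approximation in $H_N$ does not lose it.

We now turn to the controller $\mu_N^+:=-\frac12R^{-1}g^{\mathsf T}\nabla v_N$.

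**Theorem 5.** *Under the assumptions of Theorem 3, every $v\in H$ satisfies*

$$\|\mu^+-\mu_N^+\|_{C(\Omega)}\le Ch^{\tau-2-d/2}E_N(v).$$

*For $v=\mathcal Kq$, the right side is at most $Ch^{2\tau-2-d/2}\|q\|_{L^2(\Omega)}$.*

*Proof.* Write $v-v_N=e-w$ as before. Bound $\nabla e$ by (5), and bound $\nabla w$ by (18) and (25). Since $R^{-1}g^{\mathsf T}$ is bounded, the first claim follows. The second follows from (6). ∎

The integrals in the method of [1] can also be replaced by $O(N)$ samples. The argument is the oversampling argument of [11], with (19) as the inverse inequality.

**Corollary 1.** *Under the assumptions of Theorem 3, let $Y\subset\Omega$ be quasi-uniform with fill distance $h_Y\le c_2\sigma$, where $c_2$ is a sufficiently small constant. Then $\sum_{y\in Y}|Aw(y)-b(y)|^2$ has a unique minimizer in $H_N$. This minimizer satisfies the bounds of Theorems 3 and 5 with $\gamma=0$.*

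*Proof.* Put $\|F\|_Y=h_Y^{d/2}\|F\|_{\ell^2(Y)}$. For $w\in H_N$, Theorem A and (19) give

$$J_0(w)\le C\|Aw\|_Y+Cc_2^{\tau-1}J_0(w).$$

So $J_0(w)\le C\|Aw\|_Y$, and uniqueness follows from Theorem 2.

If $w$ is the minimizer minus $\Pi_Nv$, then $\|Aw\|_Y\le\|Ae\|_Y$. Extension and Sobolev embedding on disjoint balls around the points of $Y$ give

$$\|Ae\|_Y\le C\big(\|Ae\|_{L^2(\Omega)}+h_Y^{\tau-1}\|Ae\|_{H^{\tau-1}(\Omega)}\big)\le Ch^{\tau-1}E_N(v).$$

Thus $J_0(w)\le Ch^{\tau-1}E_N(v)$, which is all that the proofs of Theorems 3 and 5 use. ∎

## IV. An Example

We check the assumptions analytically for the planar system of [4], which is simulated in [1]. Under the optimal feedback,

$$\psi(x)=\begin{bmatrix}-x_1+x_2\\-\frac12x_1-\frac12\big(1+(\cos2x_1+2)^2\big)x_2\end{bmatrix},\qquad M=\begin{bmatrix}-1&1\\-\frac12&-5\end{bmatrix}.$$

Since $x\cdot\psi\le-\frac34|x|^2$, (A1) holds on every disc centered at $0$. The eigenvalues of $M$ are $-3\pm\sqrt{7/2}$. So (A3) excludes only $\tau=3/(3-\sqrt{7/2})\approx2.66$, and the kernel with $\nu=5/2$, $\tau=7/2$ used in [1] is covered. For $v=\mathcal Kq$ the orders are as follows.

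| Estimate | Value function in $H$ | Controller in $C(\Omega)$ |
|---|---|---|
| [1], assuming PE and convergence | $h^{5/2}$ | $h^{5/2}$ |
| Same method, Theorems 3 and 5 | $h^{5/2}$ | $h^4$ |
| Normalized method | $h^3$ (sharp) | $h^4$ |

We do not claim that the quadratic value function of this example has the form $\mathcal Kq$. It does belong to $H$, so Theorem 5 gives a controller error of at most $Ch^{1/2}E_N(v)$.

## V. Conclusion

For Matérn kernels and stable closed loops, the estimate of [1] holds without its PE and convergence hypotheses, and its loss of $d/2$ orders relative to best approximation is at most one order. Normalization reduces the loss to exactly one half. For the unnormalized method, the optimal exponent lies between $\tau-1$ and $\tau-\frac12$, and we have not determined it. The upper bounds concern one step of policy iteration. They do not cover other kernel families, domains with corners, or the values of $\tau$ excluded by (A3).

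## VI. Appendix

Two published results are used above in the following forms.

**Theorem A (sampling inequality [19]).** *Let $l\ge0$ be an integer and $s>l+d/2$. If a finite set $Y\subset\Omega$ has sufficiently small fill distance $h_Y$, then every $F\in H^s(\Omega)$ satisfies*

$$\|D^lF\|_{L^2(\Omega)}+h_Y^{d/2}\|D^lF\|_{C(\Omega)}\le Ch_Y^{-l}\big(h_Y^s\|F\|_{H^s(\Omega)}+h_Y^{d/2}\|F\|_{\ell^2(Y)}\big).$$

**Theorem B (Gérard [20], Tartar [21]).** *Let $w_n\rightharpoonup w$ in $H^\tau(\mathbb R^d)$. There are a subsequence and a finite nonnegative measure $\mathfrak m$ on $\mathbb R^d\times S^{d-1}$ such that*

$$\langle Pw_n,w_n\rangle\to\langle Pw,w\rangle+\int p\,d\mathfrak m$$

*for every classical pseudodifferential operator $P$ of order $2\tau$ with compactly supported kernel and principal symbol $p$.*

This is the usual $L^2$ statement applied to $\Lambda^\tau(w_n-w)$. Over an open set, $\mathfrak m$ depends only on the restrictions of $w_n-w$ to that set. The formula persists when $P$ is changed by a compact operator from $H^\tau$ to $H^{-\tau}$. By pseudolocality, this covers the operators in Section III-A, each of whose terms contains a compactly supported coefficient.
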